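\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observ}{Observation}
\newcommand{\T}{\mathscr{T}}
\newcommand{\half}{\tfrac12}

\title{A Short Route from Boolean Satisfiability to Fractional Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Lenchner introduced the Fractional Marriage Problem (FMP), a generalization of bipartite matching, and proved it NP-Complete. We give a simpler proof, directly from Boolean Satisfiability. The boys are the occurrences of literals in the formula, and the girls are its clauses and variables. No fractions need to be tuned: the argument uses only that a boy who has been taken in part cannot also be taken whole. A short extension recovers Lenchner's refinement in which all fractions equal $\half$, and shows that $(\half,\half)$ can be replaced by any fixed list of two or more positive rationals with sum $1$.

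\section{Introduction}

The rounding of a linear program often ends with an assignment step, in which clients must be matched to facilities or jobs to machines. A standard tool for this step is the following.

\begin{theorem}\textbf{Hall's Marriage Theorem \cite{Hall}.}
Suppose each of finitely many girls has a finite list of boys. The girls can be married to distinct boys from their lists if and only if, for every $s$, any $s$ of the girls list at least $s$ boys between them.
\end{theorem}

Deciding whether such marriages exist is the Classical Marriage Problem (CMP), or bipartite matching, and takes polynomial time. With LP-rounding in mind, Lenchner \cite{Len} allowed the lists to contain mixtures of boys. A girl might ask for either all of one boy, or a third of a second together with two thirds of a third. The Fractional Marriage Problem (FMP) asks whether every girl can be granted an item on her list without using more than all of any boy.

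The main theorem of \cite{Len} is that the FMP is NP-Complete. That paper gives two proofs, and we know of no others in the literature. The first \cite[Theorem 2]{Len} starts from Boolean Satisfiability (SAT). A variable whose more frequent literal occurs $M$ times is represented by one principal boy and $M$ auxiliary boys, who are shared out in the fractions $\frac1{M+1}$, $\frac M{M+1}$ and $\frac1M$. One must check that these values let the positive occurrences coexist, let the negative occurrences coexist, and exclude every mixed pair. The second proof \cite[Theorem 9]{Len} is shorter and uses only the fraction $\half$. It starts from Tripartite Matching, whose hardness needs its own gadget reduction from SAT \cite[Section 3.1.2]{GJ}, and it adds auxiliary girls and boys to use up spare capacity.

Our proof assumes only that SAT in conjunctive normal form (CNF) is NP-Complete \cite{Cook,GJ}. It needs no intermediate problem, no adjustment of capacities and no calculation with fractions, and it treats positive and negative literals alike. The reason is that each boy is wanted by just two girls, one of whom wants all of him.

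The ingredients have precedents. Using one element per occurrence, and letting each variable claim the occurrences that it makes false, is the layout of the textbook reduction from SAT to Exact Cover \cite{LP}. Blocking many boys by taking a little of each is how Lenchner encodes a negative literal. Conflicts between a full load and a partial one also drive the hardness proof for graph balancing \cite{EKS}. Our contribution is to notice that the textbook layout already gives an FMP instance, whatever positive fractions are used.

Section \ref{sec:main} contains the entire proof of the main theorem. Section \ref{sec:line}, on which that proof does not depend, adapts the reduction to prescribed fractions. Section \ref{sec:problems} poses two questions.

\section{NP-Completeness of the FMP}\label{sec:main}

We keep the terminology of \cite{Len}. An instance $(G,B,\{\T_g\}_{g\in G})$ has finite sets $G$ of girls and $B$ of boys, and a finite \textbf{tradeoff set} $\T_g$ for each girl. A \textbf{tradeoff} $\{p_1b_1,\dots,p_kb_k\}$ asks for the share $p_i$ of boy $b_i$. Here the $b_i$ are distinct, and the $p_i$ are positive rationals with sum $1$. We write $\{b\}$ for $\{1b\}$. A \textbf{solution} chooses a tradeoff from each $\T_g$ so that the shares taken of each boy total at most $1$. The FMP asks whether a solution exists.

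To see the construction on a small formula, take
\[
(x\vee y)\wedge(x\vee\neg y)\wedge(\neg x\vee y).
\]
Call the clauses $C_1,C_2,C_3$, and call the six occurrences of literals $b_1,\dots,b_6$, from left to right. The instance will be
\begin{align*}
\T_{C_1}&=\{\{b_1\},\{b_2\}\}, & \T_x&=\{\{\half b_1,\half b_3\},\{b_5\}\},\\
\T_{C_2}&=\{\{b_3\},\{b_4\}\}, & \T_y&=\{\{\half b_2,\half b_6\},\{b_4\}\},\\
\T_{C_3}&=\{\{b_5\},\{b_6\}\}.
\end{align*}
When both variables are true, the girls $x$ and $y$ take the false occurrences $b_5$ and $b_4$. The clauses can then take $b_1$, $b_3$ and $b_6$.

\begin{theorem}[Lenchner \cite{Len}]\label{thm:main}
Deciding whether an FMP instance has a solution is NP-Complete.
\end{theorem}

\begin{proof}
A proposed solution is checked by adding rationals, so the problem is in NP.

Let $\phi$ be a CNF formula. By adding clauses $x\vee\neg x$ if necessary, we may assume that every literal occurs. The boys are the occurrences of literals in $\phi$, and the girls are its clauses and variables.
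\begin{itemize}
\item A clause accepts any one of the occurrences in that clause, whole.
\item A variable $x$ accepts either equal shares of all the occurrences of the literal $x$, or equal shares of all the occurrences of the literal $\neg x$.
\end{itemize}
This instance can be written down in polynomial time.

Regard the literal chosen by a variable as false. The choices of the variables are then exactly the truth assignments. They take a positive share, at most $1$, of each false occurrence, and they leave each true occurrence untouched. A clause needs one of its occurrences whole, and different clauses never want the same boy. So a truth assignment extends to a solution if and only if every clause contains a true occurrence. Hence the instance has a solution if and only if $\phi$ is satisfiable.
\end{proof}

Equal shares were chosen only to be definite, and any positive shares with sum $1$ would serve. As Lenchner observes, the theorem means that unsolvable FMP instances cannot all have short, efficiently checkable certificates like Hall's, unless NP $=$ co-NP.

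\section{The Dividing Line Between the CMP and the FMP}\label{sec:line}

Call the list $(p_1,\dots,p_k)$, up to order, the \textbf{shape} of the tradeoff $\{p_1b_1,\dots,p_kb_k\}$. The CMP is the case in which all tradeoffs have shape $(1)$. Lenchner's second proof gives hardness for the shape $(\half,\half)$. We now obtain every shape other than $(1)$ from the reduction above. We borrow two devices: Tovey's cycle of implications \cite{Tovey}, and Lenchner's use of girls with a single tradeoff to remove spare capacity.

\begin{theorem}\label{thm:shape}
Fix $k\ge2$ and positive rationals $p_1,\dots,p_k$ with sum $1$. The FMP remains NP-Complete when every tradeoff has shape $(p_1,\dots,p_k)$. In particular, it remains NP-Complete when every share equals $\half$.
\end{theorem}

\begin{proof}
Start again with a CNF formula in which every literal occurs. If the variable $x$ appears $r\ge2$ times, counting both signs, use new variables $x_1,\dots,x_r$ in these $r$ places, keeping the signs. Add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $r$. These clauses say exactly that the $x_i$ are all equal, so satisfiability is unchanged. Once this has been done for each original variable, every literal occurs once or twice.

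Apply the reduction of Theorem \ref{thm:main}. Each tradeoff now names one or two boys. Each boy is named in exactly two tradeoffs, and the only constraint he imposes is that they are not both chosen. We change the shares while keeping these constraints.

In each tradeoff, give the first boy the share $p_1$ and the second, if there is one, the share $p_2$. Give the remaining shares to fresh boys. A fresh boy appears in only one tradeoff, so he imposes no constraint.

Now let $b$ be an original boy, and let $p\ge q$ be his two new shares. Add $\lfloor(1-p)/q\rfloor$ girls, each with a single tradeoff of the required shape, in which $b$ has the share $q$ and all other boys are fresh. These tradeoffs must be chosen, and the amount of $b$ that they leave satisfies
\[
p\;\le\;1-q\left\lfloor\frac{1-p}{q}\right\rfloor\;<\;p+q .
\]
Thus $b$ can still serve either of his two original tradeoffs, but not both. Doing this for every original boy gives an equivalent instance. Since the shape is fixed, only a bounded number of girls and boys is added per original boy, and the reduction takes polynomial time.
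\end{proof}

\begin{cor}\label{cor:line}
Fix a nonempty finite set $S$ of shapes. The FMP restricted to tradeoffs with shapes in $S$ is solvable in polynomial time if $S=\{(1)\}$, and is NP-Complete otherwise.
\end{cor}

\begin{proof}
The first case is bipartite matching. In the second, apply Theorem \ref{thm:shape} to a shape in $S$ other than $(1)$.
\end{proof}

If the hardness of Tripartite Matching is taken as given, Lenchner's proof for the shape $(\half,\half)$ is about as short as that of Theorem \ref{thm:shape}. If one is willing to start from a specialized problem, however, that case needs no auxiliary girls or boys at all. Berman, Karpinski and Scott \cite[Theorem 1]{BKS} showed that SAT is NP-Complete for formulas in which each clause has exactly three literals, on distinct variables, and each literal lies in exactly two clauses. Their theorem does the work in the next observation, and we use it nowhere else.

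\begin{observ}\label{obs:two}
The FMP remains NP-Complete when every share equals $\half$ and each girl has exactly two tradeoffs.
\end{observ}

\noindent\textbf{Reason:} Given such a formula, let the variables be the girls and the clauses be the boys. A girl chooses one of her two literals to be false, and takes half of each of the two clauses that contain it. More than all of a clause is taken exactly when all three of its literals are false. So the solutions are the satisfying assignments.

\section{Further Problems}\label{sec:problems}

Lenchner asks for polynomial-time cases of the FMP beyond the CMP. By Corollary \ref{cor:line}, prescribing the shapes alone gives none, unless P $=$ NP. This suggests restricting the tradeoff sets as well. We have not pursued the following questions.
\begin{enumerate}
\item Does the bound of two tradeoffs per girl in Observation \ref{obs:two} carry over to every fixed shape other than $(1)$?
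\item When all shares equal $\half$, each tradeoff set is a graph on the boys, and a solution picks one edge from each graph so that no boy lies in more than two of the picks. With ``one'' in place of ``two'' this is a rainbow matching problem. Hommelsheim, Jehmlich and M\"uhlenthaler \cite{HJM} classify the complexity of rainbow matching by the structure of the individual graphs. What is the corresponding classification for the FMP?
\end{enumerate}

\end{document}
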